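\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}

\title{The Exact Exponential Convergence Rate of\\ Random Projection Neural Networks in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Random Projection Neural Network (RPNN) draws its internal weights and biases at random and fits only the external weights. We determine how fast such networks approximate analytic functions in every dimension $d$, including the constant in the exponent. The activation may be the logistic sigmoid, the hyperbolic tangent, or any meromorphic function with infinitely many poles, none of them real. The internal parameters may be drawn from any bounded, compactly supported density. We prove that, almost surely, the worst-case $L^2$ error of $N$ neurons over the functions holomorphic and bounded by one on a bounded convex domain is $\exp(-(\tau+o(1))N^{1/d})$. The exponent $\tau>0$ is given by a strictly convex variational problem for the complex Monge--Amp\`ere energy, in which each neuron is represented by its poles. The theorem also gives the exact rate under Tikhonov regularization. As applications, we identify the accuracy plateau of naively sampled networks, and we show that on an interval suitably sampled RPNNs approach the Kolmogorov width exponent, which is in general larger than that of Legendre polynomials.
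\end{abstract}

\section{Introduction}

Neural networks with a frozen random hidden layer are widely used in scientific computing, under the names of Random Projection Neural Networks (RPNNs), extreme learning machines and random feature methods \cite{IP,HZS,RR,DL}. Training them is a linear least-squares problem. For smooth problems in low dimension, their errors are observed to fall exponentially with the number $N$ of neurons. The classical Monte Carlo analysis \cite{IP,RR} gives only $O(N^{-1/2})$, and the classical exponential estimates \cite{Mh} require specially constructed internal parameters.

Fabiani \cite{Fa} asked whether RPNNs of best approximation converge as fast as Legendre polynomials. He argued that on an interval they converge exponentially for every choice of the internal parameters and every $C^\infty$ target. His experiments with the logistic sigmoid show a more varied picture. Some sampling rules match Legendre polynomials, and on one example surpass them, while uniform sampling from $[-1,1]$ stalls at one or two digits.

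The claim for $C^\infty$ targets cannot hold as stated. If a sequence of $(N+1)$-dimensional spaces approximated every $C^\infty$ function exponentially, Baire's theorem would give an error bound $Ce^{-cN}\|f\|_{C^r}$ for some $r$, whereas the widths of the unit ball of $C^r$ are of order $N^{-r}$. The question therefore concerns analytic targets. Does every sampling law give exponential convergence? What is the exponent, and how does it depend on the law and on the regularization?

Recent work gives upper bounds. For trigonometric features, Ming and Yu proved exponential convergence on an interval \cite{MY1}, and the bound $\exp(-c(N/\log N)^{1/d})$ in dimension $d$ under leverage-score sampling \cite{MY2}. Chen, Luo and Peng \cite{CLP} obtain bounds of the same form for analytic activations. Their targets lie in the reproducing kernel space of the features, and their sampling density depends on $N$, as in \cite{Ba}. Optimal algebraic orders on Sobolev classes are studied in \cite{FW,LMX}. On the sphere, Li, Mao and Xu \cite{LMX} also prove an estimate for analytic targets, and note that it stops improving at a scale set by the nearest poles of the activation. None of these results determines the exponent. To our knowledge it was not known for any fixed sampling density of sigmoid neurons.

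\subsection{Main contributions}

We prove a theorem of Bernstein--Walsh type for RPNNs (Theorem \ref{thm:main}). For every dimension and every bounded, compactly supported sampling density, the error on a class of holomorphic functions is almost surely
\[
\exp\big(-(\tau+o(1))N^{1/d}\big).
\]
There is no logarithmic loss, the law is not adapted to $N$ or to the target, and the upper and lower bounds have the same constant $\tau>0$. One deterministic function, the \emph{equilibrium potential} of the network, gives $\tau$ for all the classes at once. Its definition involves all the poles of the activation.

The theorem includes Tikhonov regularization with any parameter $\epsilon=\exp(-sN^{1/d})$. From this we obtain the exponent $\omega$ of the accuracy plateau $\epsilon^{\omega}$ (Theorem \ref{thm:plateau}). We also optimize over the law on an interval (Theorem \ref{thm:opt}). The best exponent of logistic RPNNs equals the best exponent of arbitrary linear spaces of the same dimension.

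The closest classical results are Walsh's theory of rational approximation with prescribed poles \cite{Wa}, and the description of widths by pluricomplex capacities due to Zakharyuta and Nivoche \cite{Ni}. The relation between Gram determinants and Monge--Amp\`ere energy is due to Berman, Boucksom and Witt Nystr\"om \cite{BB,BBW,Be}, and we use one of their theorems. We also use Fantappi\`e duality \cite{APS} and a leave-one-out variance bound of Devroye--Wagner type \cite{DW}. There are two main new steps. We prove that the infinitely many poles of a neuron cannot cancel each other. We then show, by deleting one neuron at a time, that the error of the network itself solves the variational problem.

\subsection{Outline}

Section \ref{sec:pre} fixes the setting and lists the known facts that we use. Section \ref{sec:eq} defines the equilibrium potential and proves its uniqueness. Section \ref{sec:main} states and proves the main result. Section \ref{sec:sel} applies it to the selection of the internal parameters. Two technical proofs are given in the appendices.

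\section{Preliminaries}\label{sec:pre}

\subsection{Random Projection Neural Networks}

Let $K\subset\R^d$ be compact and convex, with nonempty interior. After an affine change of variables, $0$ is an interior point of $K$ and $K$ lies in the closed unit ball. We write $\|\cdot\|$ for the norm of $L^2(K)$, $\|\cdot\|_\Omega$ for the supremum norm on $\Omega$, and $\cP_n$ for the polynomials of total degree at most $n$. The product $\zeta\cdot x=\sum\zeta_lx_l$ is bilinear. For a function $h$ of one variable and $\theta=(\alpha,\beta)\in\C^d\times\C$, put $h_\theta(x)=h(\alpha\cdot x+\beta)$. We assume the following throughout.

\begin{itemize}
\item[(A1)] The activation $\psi$ is meromorphic on $\C$. Its set of poles $\Sigma$ is infinite and does not meet $\R$.
\item[(A2)] The internal parameters $\theta_1,\theta_2,\dots\in\R^{d+1}$ are independent with a common law $\mu$, which has a bounded density and compact support.
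\end{itemize}

The logistic sigmoid, $\tanh$ and SiLU satisfy (A1). Put $\psi_j=\psi_{\theta_j}$ for $j\ge1$, and let $\psi_0=1$ represent the output bias. For $\epsilon\ge0$ define
\begin{equation}\label{eq:E}
E_{N,\epsilon}(f)=\min_{w\in\C^{N+1}}\Big(\Big\|f-\sum_{j=0}^Nw_j\psi_j\Big\|^2+\epsilon^2|w|^2\Big)^{1/2}.
\end{equation}
For $\epsilon=0$ this is the error of the RPNN of best $L^2$ approximation. For $\epsilon>0$ it is the optimal value of the Tikhonov problem. If $f$ and $\psi$ are real on real arguments, real weights attain the minimum. In all cases $E_{N,\epsilon}$ is a Hilbert seminorm with $E_{N,\epsilon}\le\|\cdot\|$. It decreases with $N$ and increases with $\epsilon$.

\subsection{Plurisubharmonic functions}

We abbreviate plurisubharmonic to psh, and refer to \cite{Ho,Kl} for the following facts. If $F$ is holomorphic with values in $L^2(K)$ and $p$ is a continuous seminorm, then $\log p(F)$ is psh or identically $-\infty$. A family of psh functions on a domain is relatively compact in $L^1_{\rm loc}$ if it is locally uniformly bounded above and its maxima on some compact set are bounded below. If psh functions $v_i$ converge to a psh function $v$ in $L^1_{\rm loc}$, then
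\begin{equation}\label{eq:hartogs}
\limsup_i\max_S(v_i-\varphi)\le\max_S(v-\varphi),\qquad \liminf_i\sup_Ov_i\ge\sup_Ov
\end{equation}
for $S$ compact, $\varphi$ continuous and $O$ open. The first inequality is Hartogs' lemma, and the second follows from the sub-mean inequality. We also use that the maxima over a compact set of a decreasing sequence of upper semicontinuous functions tend to the maximum of the limit.

By the Markov and Bernstein--Walsh inequalities for convex bodies, for each $\eta>0$ there are a bounded convex domain $\Omega\supset K$ in $\C^d$ and a constant $C$ such that
\begin{equation}\label{eq:BW}
\|P\|_\Omega\le Ce^{\eta n}\|P\|\qquad(P\in\cP_n,\ n\ge0).
\end{equation}

The next standard lemma passes from complex to real parameters. A proof is included in Appendix \ref{app:trace}.

\begin{lemma}\label{lem:trace}
Let $U\subset\C^{d+1}$ be a domain containing $\supp\mu$. A family of psh functions that is bounded in $L^1_{\rm loc}(U)$ is bounded in $L^3(\mu)$. If psh functions converge to a psh function in $L^1_{\rm loc}(U)$, they converge to it in $L^1(\mu)$.
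\end{lemma}

\section{The equilibrium potential of an RPNN}\label{sec:eq}

\subsection{The space of poles}

For $S\subset\C^d$ containing $0$, the \emph{dual complement} is
\[
S^*=\{\zeta\in\C^d:\ \zeta\cdot z\ne1\text{ for all }z\in S\}.
\]
It parametrizes the complex hyperplanes that miss $S$, with $\zeta=0$ standing for the hyperplane at infinity. If $\Omega\supset K$ is open, then $\Omega^*$ is a compact subset of the open set $K^*$. For $\zeta\in K^*$ and an integer $m\ge1$ put
\[
\kappa^m_\zeta(x)=(1-\zeta\cdot x)^{-m}.
\]
The neuron $\psi_\theta$ is singular on the hyperplanes $\alpha\cdot z+\beta=a$, $a\in\Sigma$, which accumulate at infinity. For real $\theta$ we therefore define its \emph{pole set} as
\[
Z(\theta)=\{0\}\cup\{\zeta_a(\theta):a\in\Sigma\},\qquad \zeta_a(\theta)=\frac{\alpha}{a-\beta}.
\]
Each $Z(\theta)$ is compact. For $\theta\in\supp\mu$ these sets lie in one compact subset of $K^*$. For $v$ upper semicontinuous on $K^*$ we write
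\[
\hat v(\theta)=\max_{\zeta\in Z(\theta)}v(\zeta).
\]

Since $K$ is convex and contains $0$, we have $\zeta\in K^*$ if and only if $\zeta\cdot x\notin[1,\infty)$ for all $x\in K$. Thus $K^*$ is star-shaped and contains the open unit ball. Let $\chi$ map $\C\setminus[1,\infty)$ conformally onto the unit disc. Then
\[
\varrho(\zeta)=\max_{x\in K}|\chi(\zeta\cdot x)|-1
\]
is continuous, psh and negative on $K^*$. The sets $\{\varrho\le-\delta\}$ are compact and polynomially convex. For small $r>0$, the map $\zeta\mapsto(\chi(r\zeta_1),\dots,\chi(r\zeta_d))$ embeds $K^*$ in the polydisc. So $K^*$ is biholomorphic to a bounded hyperconvex domain, and Cegrell's theory applies to it.

\subsection{The energy}

Normalize $dd^c=\frac{\ii}{\pi}\partial\bar\partial$ and put
\[
I(v)=\frac1{(d+1)!}\int_{K^*}(-v)\,(dd^cv)^d .
\]
The class $\cE_0$ consists of the bounded psh functions on $K^*$ that tend to $0$ outside compact sets and have finite Monge--Amp\`ere mass. The class $\cE_1$ consists of the limits of decreasing sequences in $\cE_0$ along which $I$ is bounded. A \emph{weight} is a continuous function $\varphi\le0$ with compact support in $K^*$, and $P\varphi$ denotes its largest psh minorant. We use three known facts.

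\begin{itemize}
\item[(F1)] $\cE_1$ is a convex cone on which $I$ is finite. If $v\in\cE_1$ and $v'$ is psh with $v\le v'\le0$, then $v'\in\cE_1$ and $I(v')\le I(v)$. The energy is continuous along decreasing sequences with limit in $\cE_1$ \cite{Ce}.
\item[(F2)] Let $v\in\cE_1$ and $\sigma=(dd^cv)^d/d!$. Then $\cE_1\subset L^1(\sigma)$, and $v$ is the only minimizer of $v'\mapsto I(v')+\int v'\,d\sigma$ on $\cE_1$ \cite[Theorems A, B and Proposition 3.1]{ACC}.
\item[(F3)] For a weight $\varphi$, the measure $(dd^cP\varphi)^d$ is carried by $\{P\varphi=\varphi\}\cap\supp\varphi$ \cite{BT}.
\end{itemize}

Since $C\varrho\le P\varphi\le0$ for large $C$, (F3) gives $P\varphi\in\cE_0$.

Let $\mathcal C$ be the countable family of weights obtained as finite minima of $0$ and functions $-c(r-|\zeta-\zeta_0|)^+$ with rational parameters. A psh function $v\le0$ is either negative everywhere or identically zero. By upper semicontinuity there are therefore $\varphi_l\in\mathcal C$ with
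\begin{equation}\label{eq:approx}
\varphi_l>v\ \text{ on }\supp\varphi_l,\qquad \varphi_l\downarrow v,\qquad\text{and hence}\quad P\varphi_l\downarrow v .
\end{equation}

\begin{definition}
For $s\in(0,\infty]$, the \emph{equilibrium potential} $u_s$ is the minimizer over $\cE_1$ of
\begin{equation}\label{eq:J}
J_s(v)=I(v)+\int\max\{\hat v(\theta),-s\}\,d\mu(\theta).
\end{equation}
\end{definition}

The integral is finite by Lemma \ref{lem:trace}, because $0\ge\hat v\ge v\circ\zeta_a$ and $\zeta_a$ is a holomorphic submersion near $\R^{d+1}$. The existence of $u_s$ will follow from the proof of the main theorem.

\subsection{Uniqueness}

\begin{lemma}\label{lem:unique}
$J_s$ has at most one minimizer, and a minimizer is negative everywhere.
\end{lemma}

\begin{proof}
Let $v_0\neq v_1$ be in $\cE_1$. Apply (F2) to $v=(v_0+v_1)/2$ with the competitors $v_0$ and $v_1$, and add the two inequalities. This gives $I(v_0)+I(v_1)>2I(v)$. The second term of \eqref{eq:J} is convex, so the minimizer is unique.

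Take a weight $\varphi$ equal to $-1$ on all $Z(\theta)$, $\theta\in\supp\mu$. Then $J_s(tP\varphi)\le t^{d+1}I(P\varphi)-t<0$ for small $t>0$. So a minimizer is not identically zero, and the maximum principle applies.
\end{proof}

The following criterion explains the definition. Suppose that each neuron $\theta\sim\mu$ selects one point $\zeta\in Z(\theta)$, possibly at random, and let $\nu$ be the law of $\zeta$. Suppose that $v\in\cE_1$ satisfies
\[
(dd^cv)^d=d!\,\nu,\qquad v(\zeta)=\hat v(\theta)\ \text{ almost surely}.
\]
Then $v=u_\infty$, since (F2) gives $J_\infty(v')\ge I(v')+\int v'd\nu\ge J_\infty(v)$. In this picture a neuron carries one unit of charge, and places it on those of its poles at which the network approximates worst.

\section{Main result: the exact exponential rate}\label{sec:main}

\begin{theorem}\label{thm:main}
Assume (A1) and (A2). Let $s\in(0,\infty]$ and $\epsilon_N=\exp(-sN^{1/d})$, so that $s=\infty$ means no regularization. Then $J_s$ has a unique minimizer $u_s$. Almost surely, for every bounded convex domain $\Omega\subset\C^d$ containing $K$,
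\begin{equation}\label{eq:main}
\lim_{N\to\infty}\frac1{N^{1/d}}\log\sup_{f\in H^\infty(\Omega),\ \|f\|_\Omega\le1}E_{N,\epsilon_N}(f)=-\tau_s(\Omega),
\end{equation}
where
\[
\tau_s(\Omega)=-\max_{\Omega^*}u_s\in(0,\infty).
\]
Moreover, for each such $\Omega$ there is a nonrandom $f\in H^\infty(\Omega)$ with $N^{-1/d}\log E_{N,\epsilon_N}(f)\to-\tau_s(\Omega)$ almost surely.
\end{theorem}

A function that is real analytic near $K$ belongs to $H^\infty(\Omega)$ for some such $\Omega$. So almost every sequence of neurons approximates all analytic functions exponentially in $N^{1/d}$.

The proof studies the limits of the psh functions $N^{-1/d}\log E_{N,\epsilon_N}(\kappa^m_\zeta)$. We show that these limits control both the error on $H^\infty(\Omega)$ and the error on a new neuron. We then bound the Gram determinant of the neurons from above by $\inf J_s$, and from below by the value of $J_s$ at a function built from the limits. This identifies that function as $u_s$.

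\subsection{Error profiles}

In this subsection and the next, a \emph{seminorm} is a seminorm $p\le\|\cdot\|$ on $L^2(K)$. Constants do not depend on $p$. For $0<r\le1/4$ and $L>0$ put
\[
M_p(r)=\sup\big\{p\big((\zeta\cdot x)^n\big):n\ge0,\ |\zeta|\le r\big\},\qquad
B_L=\{\theta\in\C^{d+1}:|\alpha|\le L,\ |\beta|\le L\}.
\]

\begin{lemma}\label{lem:M}
\begin{itemize}
\item[(a)] $M_p(r)\le\max_{|\zeta|\le r}p(\kappa^m_\zeta)$ for all $m$, and $\max_{|\zeta|\le r/2}p(\kappa^1_\zeta)\le2M_p(r)$.
\item[(b)] If $h$ is holomorphic near $\{|t|\le L+2L/r\}$, then $\max_{B_L}p(h_\theta)\le CM_p(r)$.
\item[(c)] Let $h$ be meromorphic on $\C$, with at least one pole and with none in $\{|t|\le2\delta\}$. Then $M_p(r)\le C\max_{B_\delta}p(h_\theta)$ for some $r=r(h,\delta)$.
\item[(d)] Let $k\ge1$, and let $p$ be of the form \eqref{eq:E} with at most $(16k)^d$ neurons and any $\epsilon\ge0$. Then $M_p(r)\ge e^{-Ck}$, where $C=C(K,r)$.
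\end{itemize}
\end{lemma}

\begin{proof}
(a) Use $\kappa^m_{t\zeta}=\sum_n\binom{m+n-1}{n}t^n(\zeta\cdot x)^n$. Cauchy's inequality on $|t|=1$ gives the first bound, and summation gives the second.

(b) For $\theta\in B_L$ expand
\begin{equation}\label{eq:taylor}
h_\theta=\sum_nh^{[n]}(\beta)(\alpha\cdot x)^n,\qquad h^{[n]}=h^{(n)}/n! .
\end{equation}
Here $|h^{[n]}(\beta)|\le C(r/2L)^n$ and $p((\alpha\cdot x)^n)\le(L/r)^nM_p(r)$.

(c) Let $a$ be a pole of order $l$ with leading coefficient $b$, and let $\Gamma$ be a small circle around it. The leading coefficient of $h^{[n]}$ at $a$ is $\pm b\binom{n+l-1}{n}$, so $\max_\Gamma|h^{[n]}|\ge|b|$. Take a bounded domain that contains $\Gamma$ and $\{|t|\le\delta\}$ and has no pole in its closure. On it $|h^{[n]}|\le C^{n+1}$. The two-constants theorem then gives $\max_{|\beta|\le\delta}|h^{[n]}(\beta)|\ge c^{n+1}$, with $c>0$ independent of $n$. By \eqref{eq:taylor} and Cauchy's inequality, $|h^{[n]}(\beta)|\,p((\alpha\cdot x)^n)\le\max_{B_\delta}p(h_\theta)$ for $(\alpha,\beta)\in B_\delta$. Take $r=\min(c\delta,1/4)$.

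(d) For some $n=O(k)$ there is $P\in\cP_n$ of norm one that is orthogonal to $\psi_0$ and to all the neurons. Then $p(P)=1$. By \eqref{eq:BW}, the coefficients of $P$ have absolute sum at most $e^{Ck}$. So $p(x^\gamma)\ge e^{-Ck}$ for some $|\gamma|\le n$. Cauchy's inequality for $\zeta\mapsto(\zeta\cdot x)^{|\gamma|}$ gives $p(x^\gamma)\le(\sqrt d/r)^{|\gamma|}M_p(r)$.
\end{proof}

Consider the open set of $\theta\in\C^{d+1}$ for which $\alpha\cdot K+\beta$ misses $\Sigma$, and let $\Theta$ be its component containing $\R^{d+1}$. Given seminorms $p_i$ and numbers $k_i\to\infty$, we say that they have the \emph{profile} $((u^m)_{m\ge1},W)$ if $u^m$ and $W$ are psh and
\[
\frac1{k_i}\log p_i(\kappa^m_\zeta)\to u^m(\zeta)\ \text{ in }L^1_{\rm loc}(K^*)\ \text{ for all }m,\qquad
\frac1{k_i}\log p_i(\psi_\theta)\to W(\theta)\ \text{ in }L^1_{\rm loc}(\Theta).
\]
These limits are nonpositive. For the pairs $(p,k)$ in Lemma \ref{lem:M}(d), parts (a) and (c) show that the functions $k^{-1}\log p(\kappa^m_\zeta)$ and $k^{-1}\log p(\psi_\theta)$ form relatively compact families. Hence every sequence of such pairs with $k\to\infty$ has a subsequence with a profile. By Lemma \ref{lem:trace}, these pairs also satisfy the deterministic bound
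\begin{equation}\label{eq:L3}
\big\|k^{-1}\log p(\psi_\theta)\big\|_{L^3(\mu)}\le C .
\end{equation}

From now on $\Omega$ denotes a bounded convex domain containing $K$.

\begin{lemma}\label{lem:rep}
Let $m\ge d$, and let $O\subset K^*$ be an open neighbourhood of $\Omega^*$. There are a compact set $S\subset O$ and a constant $C$ such that every $f\in H^\infty(\Omega)$ can be written near $K$ as $f=\int_S\kappa^m_\zeta\,d\sigma_f(\zeta)$, where $\sigma_f$ has total variation at most $C\|f\|_\Omega$.
\end{lemma}

\begin{proof}
Exhaust $\Omega$ by smoothly bounded convex domains. Their dual complements are compact and decrease to $\Omega^*$. So one of them, $\Omega'$, satisfies $K\subset\Omega'\Subset\Omega$ and $S:=(\Omega')^*\subset O$. For $m=d$ the assertion is the Cauchy--Fantappi\`e--Leray formula on $\partial\Omega'$ \cite[Chapter IV]{Ra}, in which $\zeta$ runs over the complex tangent hyperplanes.

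For $m>d$, let $\mathcal R=z\cdot\partial_z$. Then $(1+\mathcal R/j)\kappa^j_\zeta=\kappa^{j+1}_\zeta$. The inverse of $1+\mathcal R/j$ is $f\mapsto j\int_0^1t^{j-1}f(tz)\,dt$, which is a contraction of $H^\infty(\Omega)$. Apply the case $m=d$ to $\prod_{j=d}^{m-1}(1+\mathcal R/j)^{-1}f$ and differentiate under the integral.
\end{proof}

\begin{lemma}\label{lem:class}
There are $f_1,f_2,\ldots\in H^\infty(\Omega)$ with $\sum_l\|f_l\|_\Omega\le1$ such that, for every sequence with a profile and every $m\ge d$,
\[
\lim_i\frac1{k_i}\log\sup_{\|f\|_\Omega\le1}p_i(f)=\lim_i\frac1{k_i}\log\max_lp_i(f_l)=\max_{\Omega^*}u^m>-\infty .
\]
\end{lemma}

\begin{proof}
Lemma \ref{lem:rep} and \eqref{eq:hartogs}, with $O$ shrinking to $\Omega^*$, give the upper bounds.

The set $O_0=(\overline\Omega)^*$ is open and nonempty, and $\|\kappa^m_\zeta\|_\Omega$ is locally bounded on it. By \eqref{eq:hartogs}, the lower limit of the first sequence is at least $\sup_{O_0}u^m>-\infty$. If $\zeta\in\Omega^*$, then $t\zeta\in O_0$ for $0\le t<1$, because $t\overline\Omega\subset\Omega$. A segment is not thin at its endpoint, so $u^m(\zeta)=\limsup_{t\uparrow1}u^m(t\zeta)$. Thus $\sup_{O_0}u^m=\max_{\Omega^*}u^m$. This proves the claim for the first limit.

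Cover $O_0$ by countably many polydiscs $O'$ whose closed doubles lie in $O_0$. If $O'$ has centre $\zeta'$ and radius $r'$, expand $\kappa^d_\zeta$ in powers of $2(\zeta-\zeta')/(3r')$. The coefficients $g_\gamma$ satisfy $\sum_\gamma\|g_\gamma\|_\Omega<\infty$ and $\sup_{O'}p(\kappa^d_\zeta)\le3^d\max_\gamma p(g_\gamma)$. Multiply the coefficients of each polydisc by a small positive constant, and list them all as $f_1,f_2,\dots$. The lower limit of the second sequence is then at least $\sup_{O_0}u^d$.
\end{proof}

\subsection{The poles of a neuron do not cancel}

The next lemma says that a typical neuron is at least as hard to approximate as each of its poles. It uses the fact that the weights and the bias both vary.

\begin{lemma}\label{lem:nocancel}
For any profile, $u^m$ decreases to a psh function $u\not\equiv-\infty$. We have $\max_{\Omega^*}u=\max_{\Omega^*}u^m$ for all $m\ge d$ and all $\Omega$, and
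\[
\hat u(\theta)\le W(\theta)\qquad\text{for $\mu$-almost every }\theta .
\]
\end{lemma}

\begin{proof}
Let $F$ be holomorphic with values in $L^2(K)$, and let $\mathcal L$ be a linear differential operator with holomorphic coefficients. For a small ball $B$, Cauchy's inequalities give
\begin{equation}\label{eq:cauchy}
\sup_Bp(\mathcal LF)\le C\sup_{2B}p(F).
\end{equation}
Suppose that $k_i^{-1}\log p_i(\mathcal LF)$ and $k_i^{-1}\log p_i(F)$ have psh limits. Apply \eqref{eq:hartogs} and shrink $B$ to its centre. This shows that the first limit is at most the second at every point.

Since $\kappa^{m+1}_\zeta=(1+m^{-1}\zeta\cdot\partial_\zeta)\kappa^m_\zeta$, we obtain $u^{m+1}\le u^m$. By Lemma \ref{lem:class}, $\max_{\Omega^*}u^m$ is finite and independent of $m\ge d$. It therefore equals $\max_{\Omega^*}u$, and $u\not\equiv-\infty$.

Let $q$ be a polynomial in one variable and let $n\ge\deg q$. We claim that
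\begin{equation}\label{eq:op}
\big((q\psi)^{(n)}\big)_\theta=\mathcal L\psi_\theta
\end{equation}
for a differential operator $\mathcal L$ in $\theta$ whose coefficients are polynomials in $\theta$. By Leibniz's rule, $(q\psi)^{(n)}(t)$ is a combination of terms $t^l\psi^{(j)}(t)$ with $l\le j$. At $t=\alpha\cdot x+\beta$, such a term is a combination of the functions
\[
x^\gamma\psi^{(j)}(\alpha\cdot x+\beta)=\partial_\alpha^\gamma\partial_\beta^{\,j-|\gamma|}\psi_\theta(x),\qquad|\gamma|\le j .
\]
This proves \eqref{eq:op}. Fix $L>1$ such that $\supp\mu$ lies in the interior of $B_L$.

\emph{Step 1: the finite poles.} Fix $\theta_0\in\supp\mu$, $a\in\Sigma$ and a small $r>0$. Choose $q$ so that $q\psi=(t-a)^{-1}+g$, with $g$ holomorphic near $\{|t|\le L+2L/r\}$. For $m>\deg q$,
\[
\big((q\psi)^{(m-1)}\big)_\theta=-\frac{(m-1)!}{(a-\beta)^m}\,\kappa^m_{\zeta_a(\theta)}+\big(g^{(m-1)}\big)_\theta .
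\]
Let $B$ be a small ball about $\theta_0$. By \eqref{eq:cauchy}, \eqref{eq:op} and Lemma \ref{lem:M}(a),(b),
\[
\sup_{\zeta\in\zeta_a(B)}p_i(\kappa^m_\zeta)\le C\sup_{2B}p_i(\psi_\theta)+C\max_{|\zeta|\le r}p_i(\kappa^m_\zeta).
\]
The set $\zeta_a(B)$ is open. Applying \eqref{eq:hartogs} and shrinking $B$ gives
\[
u^m(\zeta_a(\theta_0))\le\max\Big\{W(\theta_0),\ \max_{|\zeta|\le r}u^m\Big\}.
\]
Let $m\to\infty$ and then $r\to0$. We obtain $\hat u(\theta_0)\le\max\{W(\theta_0),u(0)\}$.

\emph{Step 2: the hyperplane at infinity.} It remains to prove that $u(0)\le W$ almost everywhere, and we may assume $u(0)>-\infty$. For small $r$, choose $q\neq0$ so that $h=(q\psi)^{(\deg q)}$ has no pole in $\{|t|\le L+2L/r\}$. Since $\Sigma$ is infinite, $h$ has a pole elsewhere. Consider the psh functions $k_i^{-1}\log p_i(h_\theta)$ on the interior of $B_L$.

By Lemma \ref{lem:M}(a),(b), the upper limit of their suprema is at most $\max_{|\zeta|\le r}u^m$ for every $m$. It is therefore at most $\max_{|\zeta|\le r}u$. By Lemma \ref{lem:M}(a),(c), the lower limit of their maxima over $B_1$ is at least $u^1(0)\ge u(0)$. So a subsequence converges to a psh function $W_r$ with
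\[
W_r\le\max_{|\zeta|\le r}u,\qquad \max_{B_1}W_r\ge u(0).
\]
By \eqref{eq:op} and the first paragraph, $W_r\le W$ on $\supp\mu$.

As $r\to0$, every limit point of $(W_r)$ is at most $u(0)$ and attains this value on $B_1$. By the maximum principle it is constant. Thus $W_r\to u(0)$ in $L^1_{\rm loc}$, and in $L^1(\mu)$ by Lemma \ref{lem:trace}. Hence $u(0)\le W$ almost everywhere.
\end{proof}

\subsection{Determinants and leave-one-out errors}

For a positive trace-class operator $T$, put $\ell(T)=\frac12\log\det(1+T)$. Let $f\otimes f$ be the operator $g\mapsto\langle g,f\rangle f$ on $L^2(K)$, and let $dV$ be Lebesgue measure on $\C^d$. For a weight $\varphi$ and positive integers $m,k$, define
\begin{equation}\label{eq:T}
T=T_{\varphi,m,k}=\int\big(e^{-2k\varphi(\zeta)}-1\big)\,\kappa^m_\zeta\otimes\kappa^m_\zeta\,dV(\zeta).
\end{equation}

\begin{lemma}\label{lem:det}
For every $m\ge1$ we have $\limsup_{k\to\infty}k^{-d-1}\ell(T_{\varphi,m,k})\le I(P\varphi)$. For $m\ge d$ the limit exists and equals $I(P\varphi)$.
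\end{lemma}

This lemma does not involve the network. It is deduced from \cite{BBW} in Appendix \ref{app:det}.

Fix $\varphi,m,k$ and $\epsilon\in[0,1]$. Write $p_n=E_{n,\epsilon}$, and let $p_{n,j}$ be the same seminorm with neuron $j$ deleted, $1\le j\le n$. Put $p_T(f)=\langle(1+T)^{-1}f,f\rangle^{1/2}$. For a seminorm $p$ define
\[
A_p(\theta)=\frac{\log\big(\epsilon^2+p(\psi_\theta)^2\big)}{2k},\qquad
t(p)=\int(e^{-2k\varphi}-1)\,p(\kappa^m_\zeta)^2\,dV,\qquad
Y(p)=\frac{\log(1+t(p))}{2k}.
\]
Finally, let
\[
\Delta_n=\tfrac12\log\det\big(\epsilon^2\delta_{jl}+\langle\psi_j,\psi_l\rangle\big)_{j,l=0}^n .
\]

\begin{lemma}\label{lem:two}
We have
\begin{align}
\Delta_n&\le\ell(T)+\frac12\sum_{j=0}^n\log\big(\epsilon^2+p_T(\psi_j)^2\big),\label{eq:up}\\
\Delta_n&\ge\ell(T)-\frac{t(p_n)}2+\log p_T(\psi_0)+k\sum_{j=1}^n\big(A_{p_{n,j}}(\theta_j)-Y(p_{n,j})\big).\label{eq:low}
\end{align}
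\end{lemma}

\begin{proof}
Assume $\epsilon>0$; the case $\epsilon=0$ follows by letting $\epsilon\downarrow0$. Let $H=\epsilon^{-2}\sum_{l=0}^n\psi_l\otimes\psi_l$. Let $H_{<j}$ and $H_{\ne j}$ be the partial sums over $l<j$ and $l\ne j$. Solving \eqref{eq:E} gives $p_n(f)^2=\langle(1+H)^{-1}f,f\rangle$, so $t(p_n)=\tr\big(T(1+H)^{-1}\big)$. The same holds for $p_{n,j}$ and $H_{\ne j}$. Also $\Delta_n=\ell(H)+(n+1)\log\epsilon$.

Adding the rank-one terms of $H$ one at a time gives
\begin{equation}\label{eq:chain}
\ell(T+H)+(n+1)\log\epsilon=\ell(T)+\frac12\sum_{j=0}^n\log\big(\epsilon^2+\langle(1+T+H_{<j})^{-1}\psi_j,\psi_j\rangle\big).
\end{equation}
Since $\ell(H)\le\ell(T+H)\le\ell(H)+t(p_n)/2$, the left side lies between $\Delta_n$ and $\Delta_n+t(p_n)/2$. Dropping $H_{<j}$ gives \eqref{eq:up}.

The norm of a positive operator is at most its trace, so $T\le t(p_{n,j})(1+H_{\ne j})$. Hence
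\[
1+T+H_{<j}\le\big(1+t(p_{n,j})\big)(1+H_{\ne j})\qquad(j\ge1).
\]
Inserting this in \eqref{eq:chain} gives \eqref{eq:low}.
\end{proof}

We now divide the widths into blocks. Put $k_i=i^4$ and
\[
\mathcal N_i=\{n:k_i^d<n\le k_{i+1}^d\},\qquad\text{so that }|\mathcal N_i|\ge i^3 .
\]
In block $i$, all the quantities above are formed with $k=k_i$ and $\epsilon=e^{-sk_i}$.

\begin{lemma}\label{lem:loo}
Almost surely there are $n_i\in\mathcal N_i$ such that, with $n=n_i$ and $i\to\infty$,
\begin{gather}
\frac1n\sum_{j=1}^nA_{p_{n,j}}(\theta_j)\ge\int A_{p_n}\,d\mu-o(1),\label{eq:loo1}\\
\frac1n\sum_{j=1}^n\big(Y(p_{n,j})-Y(p_n)\big)\to0\qquad\text{for all }\varphi\in\mathcal C,\ m\ge1.\label{eq:loo2}
\end{gather}
\end{lemma}

\begin{proof}
Fix the values of $k$ and $\epsilon$ belonging to block $i$. For $0\le n\le k_{i+1}^d$ put $a_n=\EE\int A_{p_n}d\mu$ and $b_n=\EE\,Y(p_n)$. Both are nonincreasing in $n$. Both are bounded independently of $i$, by \eqref{eq:L3} and by $0\le Y\le C(\varphi,m)$.

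The expression in \eqref{eq:loo2} is nonnegative, and by exchangeability its mean is $b_{n-1}-b_n$. Its average over $n\in\mathcal N_i$ therefore has mean $O(i^{-3})$.

Put $\xi_j=A_{p_{n,j}}(\theta_j)-\int A_{p_{n,j}}d\mu$. Let $\xi_1'$ be defined like $\xi_1$, with neuron $2$ deleted as well. By \eqref{eq:L3} and independence, these variables are bounded in $L^3$. By monotonicity, $\EE|\xi_1-\xi_1'|\le2(a_{n-2}-a_{n-1})$. The variable $\xi_1'$ does not depend on $\theta_2$, and $\xi_2$ has mean zero given all parameters other than $\theta_2$. So $\EE\,\xi_1'\xi_2=0$. H\"older's inequality and interpolation between $L^1$ and $L^3$ give
\[
|\EE\,\xi_1\xi_2|\le\|\xi_1-\xi_1'\|_{L^{3/2}}\|\xi_2\|_{L^3}\le C(a_{n-2}-a_{n-1})^{1/2}.
\]
Thus $\EE(n^{-1}\sum_j\xi_j)^2\le C/n+C(a_{n-2}-a_{n-1})^{1/2}$. By the Cauchy--Schwarz inequality, the average of this bound over the block is $O(i^{-3/2})$.

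We now have countably many nonnegative quantities whose block averages have summable means. Almost surely, each sequence of block averages tends to zero. A diagonal choice gives $n_i\in\mathcal N_i$ along which all the quantities tend to zero. Since $A_{p_{n,j}}\ge A_{p_n}$, this yields \eqref{eq:loo1} and \eqref{eq:loo2}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Fix a sample for which Lemma \ref{lem:loo} holds, and for which the law of large numbers holds for each function $\max\{\hat\varphi,-s\}$, $\varphi\in\mathcal C$. Write $n=n_i$ and $k=k_i$, so that $n/k^d\to1$. Take any subsequence along which $(p_n,k)$ has a profile, and let $u$ be given by Lemma \ref{lem:nocancel}. We show that $u$ minimizes $J_s$.

\emph{Step 1: upper bound for the determinant.} Let $\varphi\in\mathcal C$, $m=1$ and $\delta>0$. We have
\[
p_T(f)=\sup\{|\langle f,g\rangle|:\ \langle(1+T)g,g\rangle\le1\}.
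\]
For such $g$, the holomorphic function $G(\zeta)=\langle\kappa^1_\zeta,g\rangle$ satisfies $\int_S|G|^2e^{-2k\varphi}dV\le C_S$ on every compact $S\subset K^*$. The sub-mean inequality on small balls gives $p_T(\kappa^1_\zeta)\le Ce^{k(\varphi(\zeta)+\delta)}$, uniformly on compact sets.

For $\theta\in\supp\mu$, Cauchy's formula reads
\[
\psi_\theta=\frac1{2\pi\ii}\int_\Gamma\frac{\psi(z)}{z-\beta}\,\kappa^1_{\alpha/(z-\beta)}\,dz .
\]
Here $\Gamma$ consists of a large circle avoiding $\Sigma$, together with small negatively oriented circles around the poles inside it. We can choose $\Gamma$ independently of $\theta$ so that all points $\alpha/(z-\beta)$, $z\in\Gamma$, are as close to $Z(\theta)$ as we wish. Hence $p_T(\psi_\theta)\le Ce^{k(\hat\varphi(\theta)+2\delta)}$ on $\supp\mu$. Since $\delta$ is arbitrary, \eqref{eq:up} and Lemma \ref{lem:det} give
\[
\limsup k^{-d-1}\Delta_n\le I(P\varphi)+\int\max\{\hat\varphi,-s\}\,d\mu .
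\]
Given $v\in\cE_1$, take $\varphi_l\downarrow v$ as in \eqref{eq:approx}. Then $I(P\varphi_l)\to I(v)$ by (F1), and $\hat\varphi_l\downarrow\hat v$ because $Z(\theta)$ is compact. By monotone convergence,
\begin{equation}\label{eq:step1}
\limsup k^{-d-1}\Delta_n\le\inf_{\cE_1}J_s\le0 .
\end{equation}

\emph{Step 2: lower bound for the determinant.} Let $\varphi\in\mathcal C$ satisfy $\varphi>u$ on $\supp\varphi$. By compactness, $\varphi>u^m$ on $\supp\varphi$ for some $m\ge d$. Use this pair $(\varphi,m)$ in \eqref{eq:low}.

By \eqref{eq:hartogs}, $p_n(\kappa^m_\zeta)\le e^{k\varphi(\zeta)}$ on $\supp\varphi$ for large $i$. So $t(p_n)=O(1)$ and $Y(p_n)\to0$. Then \eqref{eq:loo2} gives $n^{-1}\sum_jY(p_{n,j})\to0$. Also $\log p_T(\psi_0)\ge-Ck$, because $\|T\|\le e^{Ck}$. Finally, \eqref{eq:loo1} and Lemmas \ref{lem:trace} and \ref{lem:nocancel} give
\[
\liminf\frac1n\sum_{j=1}^nA_{p_{n,j}}(\theta_j)\ge\int\max\{W,-s\}\,d\mu\ge\int\max\{\hat u,-s\}\,d\mu>-\infty .
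\]
With Lemma \ref{lem:det} we obtain
\begin{equation}\label{eq:step2}
\liminf k^{-d-1}\Delta_n\ge I(P\varphi)+\int\max\{\hat u,-s\}\,d\mu .
\end{equation}

\emph{Step 3: identification of the limit.} Take $\varphi_l\downarrow u$ as in \eqref{eq:approx}. By \eqref{eq:step1} and \eqref{eq:step2}, the energies $I(P\varphi_l)$ are bounded, so $u\in\cE_1$. Letting $l\to\infty$ gives $J_s(u)\le\inf J_s$. Thus a minimizer $u_s$ exists, and $u=u_s<0$ by Lemma \ref{lem:unique}.

Every subsequence has a further subsequence with a profile. Lemmas \ref{lem:class} and \ref{lem:nocancel} therefore give, for every $\Omega$ and along the full sequence,
\[
\frac1{k_i}\log\sup_{\|f\|_\Omega\le1}E_{n_i,e^{-sk_i}}(f)\longrightarrow\max_{\Omega^*}u_s\in(-\infty,0).
\]
For $N\in\mathcal N_i$, monotonicity gives
\[
E_{n_{i+1},e^{-sk_{i+1}}}\le E_{N,\epsilon_N}\le E_{n_{i-1},e^{-sk_{i-1}}} .
\]
Since $k_{i+1}/k_i\to1$, this proves \eqref{eq:main}. In the same way, $N^{-1/d}\log\max_lE_{N,\epsilon_N}(f_l)\to-\tau_s(\Omega)$ for the functions $f_l$ of Lemma \ref{lem:class}.

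\emph{Step 4: a single extremal target.} Let $f=\sum_lc_lf_l$, where the $c_l$ are independent, uniform in the unit disc, and independent of the neurons. For a Hilbert seminorm $p$ we have $p(f)\ge|c_l-c|\,p(f_l)$, with a number $c$ that does not depend on $c_l$. So, given the neurons, the event
\[
E_{N,\epsilon_N}(f)<N^{-1}\max_lE_{N,\epsilon_N}(f_l)
\]
has probability at most $N^{-2}$. By the Borel--Cantelli lemma and Fubini's theorem, almost every $f$ has the required property. \qed

\section{On the selection of the internal parameters}\label{sec:sel}

Theorem \ref{thm:main} reduces questions about the sampling law to questions about $J_s$. We treat two that arise from the experiments in \cite{Fa}.

For $d=1$ and $K=[-1,1]$ we use the coordinate $z=1/\zeta$. Then $K^*$ and $\Omega^*$ are the complements of $K$ and $\Omega$ in the Riemann sphere, and $Z(\theta)$ consists of $\infty$ and the poles of $\psi_\theta$. The class $\cE_1$ consists of the negatives of Green potentials of finite energy, and $I(v)=\frac1{4\pi}\int|\nabla v|^2$.

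\subsection{Naive generation and the accuracy plateau}

Theorem \ref{thm:main} shows that naive uniform sampling converges exponentially in exact arithmetic. Regularization imposes a separate limit. In any dimension, put
\[
\mathcal V=\{v\in\cE_1:\hat v\le-1\ \ \mu\text{-a.e.}\},\qquad \omega(\Omega)=\inf_{v\in\mathcal V}\ \min_{\Omega^*}(-v).
\]
The class $\mathcal V$ is nonempty by the proof of Lemma \ref{lem:unique}, and it depends on $\mu$ only through its null sets. The number $\omega$ is an analogue of harmonic measure. Exponents of this kind are familiar from numerical analytic continuation \cite{Tr}.

\begin{theorem}\label{thm:plateau}
We have $0<\omega(\Omega)\le1$ and $\tau_s(\Omega)\le\omega(\Omega)\,s$ for all finite $s$. Moreover, $\tau_s(\Omega)/s\to\omega(\Omega)$ as $s\to0$.
\end{theorem}

With $N=(s^{-1}\log(1/\epsilon))^d$ neurons, the worst-case value of \eqref{eq:E} is $\epsilon^{\tau_s/s+o(1)}$ as $\epsilon\to0$. Decreasing $s$ means adding neurons at a given $\epsilon$. The theorem says that the network can then deliver a fraction $\omega$ of the available digits, and no more.

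\begin{proof}
Let $v\in\mathcal V$. Replacing $u_s$ by $\max\{u_s,sv\}$ leaves the integral in \eqref{eq:J} unchanged and does not increase $I$. By uniqueness, $u_s\ge sv$. Thus $\tau_s\le\omega s$, and in particular $\omega>0$. Since $\max\{v,-1\}\in\mathcal V$, also $\omega\le1$.

The functions $v_s=u_s/s$ lie between $v$ and $0$. Let $v_0\in\cE_1$ be an $L^1_{\rm loc}$ limit of them along a sequence $s\to0$. The inequality $J_s(u_s)\le J_s(sv)$ gives
\[
\int(\hat v_s+1)^+\,d\mu\le s^dI(v)\to0 .
\]
For each $a\in\Sigma$, Lemma \ref{lem:trace} gives $v_s\circ\zeta_a\to v_0\circ\zeta_a$ in $L^1(\mu)$. Hence $v_0\circ\zeta_a\le-1$ almost everywhere.

Suppose $v_0(0)>-\infty$. On any fixed ball about $\theta=0$, the psh functions $v_0\circ\zeta_a$ are at most $v_0(0)+o(1)$ as $a\to\infty$, and they equal $v_0(0)$ at the centre. So they converge to $v_0(0)$ in $L^1_{\rm loc}$, and hence in $L^1(\mu)$. In all cases, then, $v_0(0)\le-1$. Thus $v_0\in\mathcal V$, and \eqref{eq:hartogs} gives $\liminf\tau_s/s\ge\min_{\Omega^*}(-v_0)\ge\omega$ along the sequence.
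\end{proof}

As an example, take $d=1$, the logistic sigmoid, and a law with $|\alpha|\le\bar\alpha$. All poles satisfy $|\operatorname{Im}z|\ge\pi/\bar\alpha$. Let $g(z)=\log|z+\sqrt{z^2-1}|$ be the Green function with pole at infinity, and let $g_0=\operatorname{arsinh}(\pi/\bar\alpha)$. Then $\max\{-g/g_0,-1\}\in\mathcal V$. For the Bernstein ellipse with parameter $\rho$ this gives
\[
\omega\le\frac{\log\rho}{\operatorname{arsinh}(\pi/\bar\alpha)} .
\]
The first benchmark in \cite{Fa} is $\arctan(10(x-4/9))$ on $[0,1]$, for which $\log\rho\approx0.20$. With $\bar\alpha=1$ the bound is about $0.11$, or $1.7$ digits out of $16$. The plateau reported there is about two digits. This comparison is only indicative, since the theorem is asymptotic and concerns a class of targets.

\subsection{Function-informed selection}

Now suppose that the domain of analyticity is known and the law may be chosen accordingly. Let $K=[-1,1]$, and let $\Omega\setminus K$ be conformally equivalent to $\{1<|z|<R\}$. The Kolmogorov $N$-width of the unit ball of $H^\infty(\Omega)$ in $L^2(K)$ is $R^{-N+o(N)}$ \cite{Er,FM}. So no sequence of $(N+1)$-dimensional spaces has an exponent above $\log R$.

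Polynomials have the exponent $\log\rho$, where $\rho$ is the parameter of the largest Bernstein ellipse in $\Omega$. By strict monotonicity of the conformal modulus, $\rho<R$ unless $\Omega$ is that ellipse.

\begin{theorem}\label{thm:opt}
Let $\psi$ be the logistic sigmoid. Let $\Omega\supset[-1,1]$ be a bounded convex domain that is symmetric about the real axis. Then the supremum of $\tau_\infty(\Omega)$ over all laws satisfying (A2) is $\log R$. In particular, if $\Omega$ is not a Bernstein ellipse, some fixed law gives a strictly larger exponent than polynomial approximation.
\end{theorem}

\begin{proof}
The upper bound follows from the widths. For the lower bound, let $h$ be continuous on the sphere, equal to $0$ on $K$ and to $-\log R$ outside $\Omega$, and harmonic in $\Omega\setminus K$.

We first show that $h(c+\ii y)$ is nonincreasing in $|y|$. For $\lambda>0$, let $z^\lambda$ be the reflection of $z$ in the line $y=\lambda$. By convexity and symmetry, the reflection maps $\Omega\cap\{y>\lambda\}$ into $\Omega$, where $h$ is superharmonic. So $h(z^\lambda)-h(z)$ is superharmonic on $\Omega\cap\{y>\lambda\}$. It is nonnegative on the boundary, and hence inside. This proves the claim.

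Fix a small $\delta>0$. Let $\Psi$ be smooth, convex and nondecreasing, constant for $t\le-\log R+\delta$, and equal to $t$ for $t\ge-\log R+2\delta$. Put $v=\Psi(h)\in\cE_0$. Then $\nu=dd^cv$ is a probability measure with bounded density and compact support in $\Omega\setminus K$.

Let $\nu_\eta$ be $\nu$ conditioned on $|y|\ge\eta$. Let $\mu_\eta$ be the law of
\[
\theta=(\pi/y,\,-\pi c/y),\qquad c+\ii y\sim\nu_\eta .
\]
It satisfies (A2). The poles of $\psi_\theta$ are the points $c+\ii ly$ with $l$ odd. By the monotonicity of $h$, we have $\hat v(\theta)=v(c+\ii y)$.

Let $u^{(\eta)}$ be the equilibrium potential for $\mu_\eta$ and $s=\infty$. Then
\[
I(u^{(\eta)})+\int u^{(\eta)}d\nu_\eta\le J_\infty(u^{(\eta)})\le J_\infty(v)=I(v)+\int v\,d\nu_\eta .
\]
Let $v^{(\eta)}$ be minus the Green potential of $\nu_\eta$. Completing the square on both sides gives
\[
\|\nabla(u^{(\eta)}-v^{(\eta)})\|_{L^2}\le\|\nabla(v-v^{(\eta)})\|_{L^2}.
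\]
The right side tends to $0$ with $\eta$, because the densities of $\nu_\eta$ converge boundedly on a fixed compact set. Thus $u^{(\eta)}\to v$ in energy, and therefore in $L^1_{\rm loc}$. By \eqref{eq:hartogs}, the exponents of the laws $\mu_\eta$ have lower limit at least $-\max_{\Omega^*}v\ge\log R-2\delta$.
\end{proof}

The proof gives a sampling rule. Draw $c+\ii y$ just inside $\partial\Omega$, from a smoothed version of the equilibrium measure of the condenser $(K,\Omega)$, and use the neuron with centre $c$ and slope $\pi/y$.

\section{Discussion}

For the activations in (A1), the exponential convergence proposed in \cite{Fa} holds for analytic targets, in every dimension and for every law in (A2). The exponent depends on the activation only through the positions of its poles. It depends on the law and on the regularization through one convex minimization problem. On an interval, a suitable law brings RPNNs arbitrarily close to the best exponent of any linear space, while a narrow range of weights forces a plateau under regularization.

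Several questions remain. We treat the continuous $L^2$ problem, so the effect of finitely many collocation points is not included. The proof uses compactness and gives no bound on the $o(1)$ term. We have not optimized over the law when $d\ge2$. Finally, entire activations and the deep RPNNs described in \cite{Fa} fall outside Lemma \ref{lem:nocancel}, and their exact exponents are not determined here.

\appendix

\section{Proof of Lemma \ref{lem:trace}}\label{app:trace}

By (A2), covering and scaling, we may replace $\mu$ by Lebesgue measure on $Q=[-1,1]^{d+1}$. We may also assume that the functions are psh near the closure of $U_0^{d+1}$, where $U_0=\{|z|<3\}$.

Let $v$ be subharmonic on $U_0$. On $\{|z|\le2\}$, the Riesz decomposition writes $v$ as a logarithmic potential plus a harmonic function. The mass of the potential and the $C^1$ norm of the harmonic part are at most $C\|v\|_{L^1(U_0)}$. For complex $h$ with $|h|\le1$, it follows that
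\[
\|v(\cdot+h)\|_{L^3[-1,1]}\le C\|v\|_{L^1(U_0)},\qquad
\|v(\cdot+h)-v\|_{L^1[-1,1]}\le C|h|^{1/2}\|v\|_{L^1(U_0)} .
\]
For the second bound, apply $\log(1+t)\le t^{1/2}$ to the logarithmic kernel.

Now let $v$ be psh. Apply these bounds in one variable at a time, using Minkowski's integral inequality. For $h\in\C^{d+1}$ with $|h|\le1$ we get
\[
\|v\|_{L^3(Q)}\le C\|v\|_{L^1(U_0^{d+1})},\qquad
\|v(\cdot+h)-v\|_{L^1(Q)}\le C|h|^{1/2}\|v\|_{L^1(U_0^{d+1})} .
\]
The first inequality is the first assertion. By the second, mollification at scale $\delta$ changes the members of a convergent sequence, and its limit, by $O(\delta^{1/2})$ in $L^1(Q)$. For fixed $\delta$ the mollified functions converge uniformly on $Q$. This proves the second assertion. \qed

\section{Proof of Lemma \ref{lem:det}}\label{app:det}

We use the following case of \cite[Theorem B]{BBW}. Let $D\subset\C^d$ be a bounded open set with smooth boundary, and let $q$ be continuous on $\overline D$. Let $(G_l)$ be an orthonormal basis of $\cP_n$ in $L^2(D,e^{-2nq}dV)$. Then, as $n\to\infty$,
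\begin{equation}\label{eq:BBW}
\frac1{\dim\cP_n}\sum_l|G_l|^2e^{-2nq}\,dV|_D\longrightarrow(dd^cV_q)^d\qquad\text{weakly}.
\end{equation}
Here $V_q$ is the upper regularization of the supremum of all psh functions $v$ on $\C^d$ with $v\le\log^+|\zeta|+O(1)$ and $v\le q$ on $\overline D$. The Bernstein--Markov hypothesis of that theorem holds. Indeed, for every small $\delta$, each point of $\overline D$ lies in a closed ball of radius $\delta$ inside $\overline D$. On this ball $q$ is nearly constant, and the supremum and $L^2$ norms on $\cP_n$ differ by a factor polynomial in $n$.

Let $\mathcal H=L^2((e^{-2k\varphi}-1)dV)$. For a Hilbert--Schmidt operator $X$ with values in $\mathcal H$, write $\ell[X]=\ell(X^*X)$. Define $X:L^2(K)\to\mathcal H$ by
\[
Xg(\zeta)=\int_Kg\,\kappa^m_\zeta\,dx .
\]
Then $\|Xg\|_{\mathcal H}^2=\langle T\bar g,\bar g\rangle$, so $\ell[X]=\ell(T)$.

We need one comparison inequality. If $X_1=X_2F+X_3$ and $F$ has finite rank, then
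\begin{equation}\label{eq:compare}
\ell[X_1]\le\ell[X_2]+\operatorname{rank}(F)\log^+\big(\sqrt2\,\|F\|\big)+\|X_3\|_{\rm HS}^2 .
\end{equation}
Indeed, $X_1^*X_1\le2F^*X_2^*X_2F+2X_3^*X_3$, so $\ell[X_1]\le\ell[\sqrt2X_2F]+\|X_3\|^2_{\rm HS}$. The operator $X_2F$ has at most $\operatorname{rank}(F)$ nonzero singular values. Each is at most $\|F\|$ times the corresponding singular value of $X_2$.

\emph{Step 1: a polynomial model.} The set $K^*$ is exhausted by polynomially convex compact sets, and each of these has a basis of neighbourhoods that are polynomial polyhedra. Taking high powers of the defining polynomials and using Sard's theorem, we can exhaust $K^*$ by an increasing sequence of smoothly bounded sets
\[
D=\{Q<1\}\Subset K^*,\qquad Q=\sum_l|Q_l|^2,
\]
with finitely many polynomials $Q_l$. Fix such a $D\supset\supp\varphi$, and let $P_D\varphi$ be the largest psh minorant of $\varphi$ on $D$. Put $\varrho_D=(2\max_l\deg Q_l)^{-1}\log Q$. Let $b$ be any integer so large that $b\varrho_D\le\varphi$ on $\overline D$.

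For $0\le t\le1$ we claim that
\[
bV_{t\varphi/b}=tP_D\varphi\qquad\text{on }D .
\]
The inequality $\le$ follows from the definition of $P_D$. For the converse, consider the function equal to $\max\{tP_D\varphi-\delta,b\varrho_D\}$ on $D$ and to $b\varrho_D$ elsewhere. It equals $b\varrho_D$ near $\partial D$, so it is psh. Divided by $b$, it is a competitor for $V_{t\varphi/b}$. Let $\delta\to0$.

Give $\cP_{bk}$ the norm of $L^2(D)$, and let $X_D:\cP_{bk}\to\mathcal H$ be the restriction map. Let $\Lambda(t)$ be half the log-determinant of the form $\int_D|G|^2e^{-2kt\varphi}dV$ in an orthonormal basis of this space. Then $\Lambda(0)=0$, $\Lambda(1)=\ell[X_D]$, and
\[
\Lambda'(t)=k\int_D(-\varphi)\sum_l|G_l|^2e^{-2kt\varphi}\,dV,
\]
where $(G_l)$ is orthonormal for the form at time $t$. We have $\dim\cP_{bk}\sim(bk)^d/d!$. So \eqref{eq:BBW} and dominated convergence in $t$ give
\[
k^{-d-1}\ell[X_D]\longrightarrow I_D:=\frac1{(d+1)!}\int(-\varphi)(dd^cP_D\varphi)^d .
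\]
As $D\uparrow K^*$, the uniformly bounded functions $P_D\varphi$ decrease to $P\varphi$. The Bedford--Taylor convergence theorem \cite{BT} and (F3) give $I_D\to I(P\varphi)$.

\emph{Step 2: the upper bound.} The set $\{\zeta\cdot x:\zeta\in\overline D,\ x\in K\}$ is compact in $\C\setminus[1,\infty)$. By the Bernstein--Walsh theorem in one variable, there are polynomials $\pi_n$ of degree at most $n$ that approximate $(1-t)^{-m}$ on it within $Ce^{-cn}$, for some $c>0$. Put
\[
Fg(\zeta)=\int_Kg(x)\,\pi_{bk}(\zeta\cdot x)\,dx .
\]
Then $F:L^2(K)\to\cP_{bk}$ has bounded norm and rank $O(k^d)$. Moreover,
\[
\|X-X_DF\|_{\rm HS}\le Ce^{k\max|\varphi|-cbk},
\]
which tends to zero if $b$ is large. By \eqref{eq:compare}, $\limsup k^{-d-1}\ell[X]\le I_D$. Let $D\uparrow K^*$.

\emph{Step 3: the lower bound for $m\ge d$.} Let $\Pi_n$ be the orthogonal projection of $L^2(K)$ onto $\cP_n$. As in Step 2, there is $c_0>0$ with
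\[
\|\kappa^m_\zeta-\Pi_n\kappa^m_\zeta\|\le Ce^{-c_0n}\qquad(\zeta\in\supp\varphi).
\]
Fix an integer $b_0>2\max|\varphi|/c_0$. Let $0<\eta<c_0/2$, take $\Omega$ as in \eqref{eq:BW}, and take $D\supset\Omega^*\cup\supp\varphi$. Note that $b_0$ depends on neither $\eta$ nor $D$.

Write $\kappa^m_\zeta(x)=\sum_\gamma c_\gamma\zeta^\gamma x^\gamma$, where $c_\gamma>0$. For a polynomial $G$ and a function $f$ holomorphic near $0$, with Taylor coefficients $G_\gamma$ and $f_\gamma$, put
\[
\lambda_G(f)=\sum_\gamma G_\gamma f_\gamma/c_\gamma .
\]
Then $\lambda_G(\kappa^m_\zeta)=G(\zeta)$. Lemma \ref{lem:rep} with $O=D$ gives $\lambda_G(f)=\int_SG\,d\sigma_f$. Hence $|\lambda_G(f)|\le C\|G\|_{L^2(D)}\|f\|_\Omega$, and by \eqref{eq:BW},
\begin{equation}\label{eq:lambda}
|\lambda_G(P)|\le Ce^{\eta n}\|G\|_{L^2(D)}\|P\|\qquad(P\in\cP_n).
\end{equation}

For $G\in\cP_{bk}$, define $FG\in\cP_{b_0k}\subset L^2(K)$ by requiring $\int_K(FG)P\,dx=\lambda_G(P)$ for all $P\in\cP_{b_0k}$. By \eqref{eq:lambda}, $\|F\|\le Ce^{\eta b_0k}$. For $\zeta\in\supp\varphi$,
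\[
G(\zeta)-XFG(\zeta)=\lambda_G\big(\kappa^m_\zeta-\Pi_{b_0k}\kappa^m_\zeta\big)=\sum_{n\ge b_0k}\lambda_G\big((\Pi_{n+1}-\Pi_n)\kappa^m_\zeta\big).
\]
The last equality holds because, by \eqref{eq:BW}, the series of polynomials converges uniformly on $\Omega$. By \eqref{eq:lambda}, the sum has modulus at most $Ce^{-c_0b_0k/2}\|G\|_{L^2(D)}$. The choice of $b_0$ then gives $\|X_D-XF\|_{\rm HS}\to0$. Now \eqref{eq:compare} yields
\[
I_D\le\liminf_kk^{-d-1}\ell[X]+\frac{\eta\,b_0^{d+1}}{d!}.
\]
Let $D\uparrow K^*$, and then let $\eta\to0$. \qed

\end{document}
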